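\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{geometry,times,natbib,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\GGF}{GGF}
\newcommand{\vs}{\bm{s}}
\newcommand{\va}{\bm{a}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\V}{\bm{V}}
\newcommand{\Sn}{\mathcal{S}^{(N)}}
\newcommand{\An}{\mathcal{A}^{(N)}}
\newcommand{\G}{\mathcal{G}^{N}}

\title{A Short Proof of the Utilitarian Reduction for\\
Weakly Coupled Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\normalsize
We study the fair sharing of limited resources among $N$ identical Markov
decision processes. Tu, Adulyasak, Akbarzadeh and Delage proved that some
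permutation invariant policy maximizes the mean discounted reward, and that
every such policy also maximizes every generalized Gini welfare function. We
give a proof of their full theorem that takes less than a page and quotes no
result on Markov decision processes. The idea is to maximize the mean value
over all policies and all rearrangements of the state at once. The resulting
function is symmetric by definition, and a one-step inequality shows that acting
greedily on it is optimal. The proof needs no occupancy measures, permuted
policies, Bellman optimality theorem, or prior knowledge that an optimal policy
exists.
\end{abstract}

\section{INTRODUCTION}

A planner who repeatedly allocates a scarce resource, such as repair crews or
hospital beds, can maximize the total reward while always neglecting the same
users. Weakly coupled Markov decision processes (WCMDPs) model such allocation
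problems \citep{hawkins,adelman}, and the generalized Gini function (GGF) of
\cite{weymark} scores an outcome with extra weight on the users who fare worst.
Since the GGF is nonlinear, ordinary dynamic programming does not apply to it
directly \citep{siddique}.

The main theorem of \citet[Theorem 3.4]{tu25} removes this obstacle when the
users are identical. It is then enough to find a policy that maximizes the mean
reward and ignores the users' labels. They call this the \emph{utilitarian
reduction}.

\textbf{Contributions \quad} We give a simpler proof of the utilitarian
reduction, with the same hypotheses and conclusion. The main task is to show
that a policy of the required kind exists. We construct one from a function
whose symmetry is built into its definition (Lemma~\ref{lem:envelope}). The
same proof covers the other fairness measures treated by \cite{tu25}, and allows
the competing policies to depend on the history.

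Two earlier arguments are closest to ours. The first is the original proof. It
uses five lemmas, averages the occupancy measures of the $N!$ permuted copies
of an optimal policy, and recovers a policy from the average through Theorem
6.9.1 of \cite{puterman}. We use none of these steps. The second comes from the
theory of symmetric Markov decision processes (MDPs)
\citep{zinkevich,ravindran}, and is the shortest route we know to the existence
half of the theorem. In the form given by \cite{li} and \cite{yeung}, it starts
from the Bellman optimality theorem, checks that the permuted optimal value
solves the same optimality equation, and deduces symmetry from uniqueness. We
keep the last step of \cite{yeung}, uniform randomization over greedy actions,
but need neither that theorem nor the uniqueness argument.
Appendix~\ref{app:related} gives a fuller comparison and further credits.

\section{BACKGROUND}

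This section recalls the model and the objective of \cite{tu25}.

\textbf{Notation \quad} Write $[N]=\{1,\dots,N\}$, and let $\Delta(X)$ be the
set of probability distributions on a finite set $X$. A bar denotes the mean of
a vector's coordinates, as in $\bar v=\frac1N\sum_n v_n$. The group $\G$
consists of the $N!$ operators $Q$ that rearrange the coordinates of an
$N$-tuple.

\subsection{The Weakly Coupled MDP}

Each sub-MDP $n\in[N]$ has finite state and action sets $\mathcal S_n$ and
$\mathcal A_n$, a transition kernel $p_n$, and a real reward function $r_n$.
Its action $a_n$ uses $d_{k,n}(a_n)\ge0$ units of resource $k\in[K]$, whose
budget per period is $b_k\ge 0$. The joint states and feasible joint actions are
\[
\Sn=\prod_n\mathcal S_n,\qquad
\An=\Big\{\va\in\prod_n\mathcal A_n:\ \sum_n d_{k,n}(a_n)\le b_k
\ \text{ for all }k\Big\}.
\]
Every sub-MDP has an action that uses no resources, so $\An\neq\emptyset$. The
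joint kernel is $P(\vs'|\vs,\va)=\prod_n p_n(s'_n|s_n,a_n)$, the reward vector
is $\bm r(\vs,\va)=(r_n(s_n,a_n))_{n\in[N]}$, the initial distribution is
$\mu\in\Delta(\Sn)$, and the discount factor is $\gamma\in[0,1)$.

Unless stated otherwise, a \emph{policy} $\pi$ is stationary and Markov: in
state $\vs$ it draws an action from $\pi(\vs,\cdot)\in\Delta(\An)$. Its value
vectors are
\[
\V^\pi(\vs)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t\bm r(\vs_t,\va_t)
\,\Big|\,\vs_0=\vs\Big],\qquad
\V_0^\pi=\sum_{\vs}\mu(\vs)\V^\pi(\vs).
\]
The mean value satisfies $|\bar V^\pi(\vs)|\le\max|\bar r|/(1-\gamma)$.
Conditioning on the first transition gives
\begin{equation}\label{eq:step}
\bar V^\pi(\vs)=\sum_{\va}\pi(\vs,\va)\Big[\bar r(\vs,\va)
+\gamma\sum_{\vs'}P(\vs'|\vs,\va)\,\bar V^\pi(\vs')\Big].
\end{equation}

\subsection{The Fair and Utilitarian Objectives}

For $\vw\in\Delta([N])$ and $\vv\in\mathbb R^N$, let
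$\GGF_{\vw}[\vv]=\min_{Q\in\G}\vw^\top Q\vv$. The weights are usually listed in
non-increasing order, which does not affect this minimum. The average of
$\vw^\top Q\vv$ over $Q\in\G$ is $\bar v$, so
\begin{equation}\label{eq:mean}
\GGF_{\vw}[\vv]\le\bar v,\qquad\text{with equality if }v_1=\dots=v_N.
\end{equation}
The \emph{fair problem} is to maximize $\GGF_{\vw}[\V_0^\pi]$ over policies.
The \emph{utilitarian problem} is to maximize $\bar V_0^\pi$.

\section{UTILITARIAN REDUCTION BY A SYMMETRIC ENVELOPE}\label{sec:reduction}

We first recall the two notions of symmetry in \cite{tu25}, and then state our
construction and their theorem.

\begin{definition}[Symmetric WCMDP]
A WCMDP is symmetric when $\mathcal S_n$, $\mathcal A_n$, $p_n$, $r_n$ and
$d_{k,n}$ do not depend on $n$, and $\mu(Q\vs)=\mu(\vs)$ for all $\vs\in\Sn$
and $Q\in\G$.
\end{definition}

Sums and products do not depend on the order of their terms. Hence, in a
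symmetric WCMDP, every $Q\in\G$ satisfies
\begin{equation}\label{eq:sym}
Q\An=\An,\qquad P(Q\vs'|Q\vs,Q\va)=P(\vs'|\vs,\va),\qquad
\bar r(Q\vs,Q\va)=\bar r(\vs,\va).
\end{equation}

\begin{definition}[Permutation Invariant Policy]
A policy $\pi$ is permutation invariant when $\pi(Q\vs,Q\va)=\pi(\vs,\va)$ for
all $\vs$, $\va$ and $Q\in\G$.
\end{definition}

Define the \emph{symmetric envelope} $u$ of the mean values, and its one-step
lookahead $h$, by
\begin{equation}\label{eq:envelope}
u(\vs)=\sup_{\pi,\;Q\in\G}\bar V^\pi(Q\vs),\qquad
h(\vs,\va)=\bar r(\vs,\va)+\gamma\sum_{\vs'}P(\vs'|\vs,\va)\,u(\vs').
\end{equation}
The supremum is finite because the values are uniformly bounded. We do not
assume that it is attained.

\begin{lemma}[Greedy Policy of the Envelope]\label{lem:envelope}
In a symmetric WCMDP, let $\hat\pi(\vs,\cdot)$ be uniform on the maximizers of
$h(\vs,\cdot)$ in $\An$. Then $\hat\pi$ is permutation invariant, and
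$\bar V^{\hat\pi}(\vs)\ge\bar V^\pi(\vs)$ for every policy $\pi$ and every
state $\vs$.
\end{lemma}

The lemma is proved in Appendix~\ref{app:lemma}. The theorem follows from it
and from the observation that a permutation invariant policy gives all sub-MDPs
the same value (Appendix~\ref{app:theorem}).

\begin{theorem}[Utilitarian Reduction; \citealp{tu25}]\label{thm:main}
In a symmetric WCMDP, let $\Pi^*$ be the set of permutation invariant policies
that maximize $\bar V_0^\pi$ over all policies. Then $\Pi^*\ne\emptyset$, and
every $\pi^*\in\Pi^*$ satisfies
\[
\GGF_{\vw}[\V_0^{\pi^*}]=\max_\pi\GGF_{\vw}[\V_0^\pi]
\qquad\text{for all }\vw\in\Delta([N]).
\]
\end{theorem}

The randomization in Lemma~\ref{lem:envelope} cannot be dropped. Take two
one-state sub-MDPs with actions $a\in\{0,1\}$, where action $a$ earns $a$ and
uses $a$ units of a budget of $1$. Every deterministic stationary policy leaves
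some sub-MDP with value $0$. The policy $\hat\pi$ tosses a fair coin between
$(1,0)$ and $(0,1)$, and gives each sub-MDP the value $1/(2(1-\gamma))$.

\section{CONCLUSION}

The utilitarian reduction rests on three elementary facts. The greedy policy of
the symmetric envelope is permutation invariant and maximizes the mean value.
Every permutation invariant policy gives equal values to the sub-MDPs. Finally,
the GGF is at most the mean, with equality when the values are equal. Only the
last fact involves the welfare function, so the proof carries over to other
fairness measures (Appendix~\ref{app:extension}).

\appendix

\section{RELATED WORK}\label{app:related}

\textbf{Fairness in weakly coupled MDPs \quad} Theorem~\ref{thm:main} and
Corollary~\ref{cor:rho} are due to \cite{tu25}. We also follow them in finishing
with the bound (\ref{eq:mean}), which is their Lemma B.4. The equality of values
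under an invariant policy is a special case of their Lemma B.1, and we prove
that case directly. Most of their work goes into symmetrizing an
\emph{arbitrary} policy while preserving its mean value (their Lemma 3.3). The
theorem does not need that statement, and we neither use nor reprove it. Since
we never normalize an occupancy measure, unvisited states need no separate
treatment. \cite{tu26} extend the reduction to systems with an additional major
sub-MDP. We do not treat that model, and have not compared our proof with the
one in their electronic companion.

\textbf{Symmetry in MDPs \quad} The existence of symmetric optimal policies for
a scalar reward goes back at least to \cite{zinkevich} and \cite{ravindran}.
Versions for permutations of agents appear in \cite{li} and
\citet[Proposition 4.1]{zhang}. Uniform randomization over optimal actions is
explicit in \citet[Appendix A]{yeung} and \cite{zhen}. These results do not
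concern fairness, but they could replace Lemma~\ref{lem:envelope}. The proof by
uniqueness imports three facts: the optimal value solves the Bellman optimality
equation, that equation has only one solution, and greedy policies are optimal.
With those facts quoted, it is about as long as our proof of the lemma, which
quotes nothing. The saving comes from the supremum over $Q$ in
(\ref{eq:envelope}). It makes $u$ symmetric without a uniqueness argument, and
one inequality then suffices in place of the equation.

\textbf{Discounted dynamic programming \quad} Bounding a supremum of values by
its one-step lookahead, and then using $\gamma<1$ to compare it with the value
of a stationary policy, are classical steps \citep{blackwell,ross,puterman}.
Maximizing over a group is also a standard way to make a function invariant.
Our contribution is to combine these devices so that the rest of the theory is
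not needed.

\section{PROOFS OF SECTION \ref{sec:reduction}}

The first two subsections contain the whole proof of Theorem~\ref{thm:main}.
They use only (\ref{eq:step})--(\ref{eq:envelope}) and the definitions.

\subsection{Proof of Lemma \ref{lem:envelope}}\label{app:lemma}

\textbf{Invariance.} The states $\vs$ and $Q\vs$ have the same rearrangements,
so $u(Q\vs)=u(\vs)$. Writing the next state as $Q\vs'$ and using
(\ref{eq:sym}), we get
\[
h(Q\vs,Q\va)=\bar r(Q\vs,Q\va)
+\gamma\sum_{\vs'}P(Q\vs'|Q\vs,Q\va)\,u(Q\vs')=h(\vs,\va).
\]
Thus $Q$ maps the maximizers of $h(\vs,\cdot)$ bijectively onto those of
$h(Q\vs,\cdot)$, and $\hat\pi$ is permutation invariant.

\textbf{Optimality.} For any $\pi$, $Q$ and $\vs$, identity (\ref{eq:step}) and
the bound $\bar V^\pi\le u$ give
\begin{equation}\label{eq:key}
\bar V^\pi(Q\vs)\ \le\ \max_{\va}h(Q\vs,\va)\ =\ \max_{\va}h(\vs,\va)
\ =\ \sum_{\va}\hat\pi(\vs,\va)\,h(\vs,\va).
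\end{equation}
Take the supremum over $\pi$ and $Q$, and subtract (\ref{eq:step}) written for
$\hat\pi$. With $\delta=\max_{\vs}\,[u(\vs)-\bar V^{\hat\pi}(\vs)]$, this
yields
\[
u(\vs)-\bar V^{\hat\pi}(\vs)\ \le\
\gamma\sum_{\va,\vs'}\hat\pi(\vs,\va)P(\vs'|\vs,\va)
\big[u(\vs')-\bar V^{\hat\pi}(\vs')\big]\ \le\ \gamma\delta
\]
for every $\vs$. Hence $\delta\le\gamma\delta$, so $\delta\le0$. Therefore
$\bar V^\pi\le u\le\bar V^{\hat\pi}$ for every $\pi$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}}\label{app:theorem}

Averaging the inequality of Lemma~\ref{lem:envelope} over $\vs\sim\mu$ shows
that $\hat\pi\in\Pi^*$, so $\Pi^*\neq\emptyset$.

Let $\pi^*$ be any member of $\Pi^*$. Under $\pi^*$, a history
$(\vs_0,\va_0,\dots,\vs_t,\va_t)$ has probability
\[
\mu(\vs_0)\,\pi^*(\vs_0,\va_0)\,P(\vs_1|\vs_0,\va_0)\cdots\pi^*(\vs_t,\va_t).
\]
Swapping coordinates $i$ and $j$ throughout the history leaves every factor
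unchanged and exchanges the rewards of sub-MDPs $i$ and $j$. These two sub-MDPs
therefore have the same expected reward at each time, so all coordinates of
$\V_0^{\pi^*}$ are equal. By (\ref{eq:mean}) and the utilitarian optimality of
$\pi^*$, for every $\pi$ and $\vw$,
\begin{equation}\label{eq:chain}
\GGF_{\vw}[\V_0^\pi]\ \le\ \bar V_0^\pi\ \le\ \bar V_0^{\pi^*}
\ =\ \GGF_{\vw}[\V_0^{\pi^*}].
\end{equation}
Thus the fair problem attains its maximum at $\pi^*$. \hfill$\square$

\subsection{Other Fairness Measures and Policy Classes}\label{app:extension}

The extension in Appendix B.5 of \cite{tu25} follows in the same way.

\begin{corollary}\label{cor:rho}
Consider a symmetric WCMDP and a convex set $\mathcal V\subseteq\mathbb R^N$
that is closed under $\G$ and contains every $\V_0^\pi$. Let
$\rho:\mathcal V\to\mathbb R$ be concave, with $\rho[Q\vv]=\rho[\vv]$ for all
$Q\in\G$ and $\rho[c\bm1]=c$ whenever $c\bm1\in\mathcal V$. Then every
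$\pi^*\in\Pi^*$ maximizes $\rho[\V_0^\pi]$.
\end{corollary}

\textbf{Proof.} For $\vv\in\mathcal V$, the vector
$\bar v\bm1=\frac1{N!}\sum_Q Q\vv$ lies in $\mathcal V$, and concavity gives
\[
\rho[\vv]=\frac1{N!}\sum_Q\rho[Q\vv]\le\rho[\bar v\bm1]=\bar v.
\]
So (\ref{eq:mean}), and hence (\ref{eq:chain}), hold with $\rho$ in place of
$\GGF_{\vw}$. \hfill$\square$

\medskip
Finally, Theorem~\ref{thm:main} remains true when the competing policy $\pi$
may be randomized and history dependent. Let the supremum in
(\ref{eq:envelope}) range over all such policies. After the first transition,
the continuation of $\pi$ is again such a policy, so its mean value from the new
state $\vs'$ is at most $u(\vs')$. This gives the inequality in (\ref{eq:key}),
which was the only step that used the stationarity of $\pi$. The stationary
policy $\hat\pi$ therefore maximizes the mean value over the larger class. Every
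$\pi^*\in\Pi^*$ has $\bar V_0^{\pi^*}=\bar V_0^{\hat\pi}$, so (\ref{eq:chain})
holds for that class as well.

\end{document}
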